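# The Price of Plug-and-Play in Pairwise Stability Conditions for Distributed Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the stability conditions of Zhang, Chen, Yu and Ho for distributed estimators, in which every subsystem divides a unit budget of weights among its links. We ask how much coupling strength must be given up when the network is assembled one subsystem at a time and the weights of a link are never revised. For given estimator gains and at most $l$ subsystems that only join, the optimal worst-case loss against weights chosen in hindsight is the factor $\sqrt{\ln l}+o(1)$. A closed-form rule that stores one number per subsystem attains it, and neither global information nor randomization improves it. If each newcomer also selects its gain under prescribed norm bounds, and local dimensions are unrestricted, the factor is $2\sqrt{\ln l}+o(1)$. If the gains are given and subsystems may also leave, the best deterministic rule loses $l^{1/6}$, up to logarithmic factors.

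## I. Introduction

Large interconnected systems are seldom built at once. Generators, vehicles and sensors are connected and disconnected during operation, and it is desirable to certify the stability of their estimators without revisiting the whole network. In [1], the centralized contraction condition on the estimation error is split into one matrix inequality for each pair of neighbors. The splitting uses weights $\epsilon_{ij}$ that sum to one at each subsystem. According to [1, Remark 10], these conditions permit plug-and-play operation without a redesign of the stability parameters. However, an existing subsystem can serve a new link without redesign only from a reserve that it set aside earlier. How should this reserve be managed, and what does it cost?

Existing plug-and-play methods fall roughly into three groups:

1) Methods that fix the composition weights by a simple formula, such as neighbor counts [3], [4] or unit weights [5].
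2) Methods that retune or recertify the subsystems near a change [2], [6].
3) Methods that factorize the global inequality sequentially [7], [8]. The factorization is lossless, but its messages can grow with the network.

The conservatism caused by compressed local information is studied in [9]. To our knowledge, the loss caused by committing to weights before the rest of the network is known has not been determined.

The closest mathematical results concern online load balancing on $l$ machines. For restricted assignment, the optimal loss is of order $\ln l$ with permanent jobs [10], [11] and of order $\sqrt l$ with temporary jobs [12], [13]. We borrow nested adversaries from [10], the exponential potential from [11], and the idea of ordering machines by the time they became heavily loaded from [13]. Our problem differs in that the two weights of a link are tied by their product and the benchmark is a spectral radius. The contributions are as follows.

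- **Joining subsystems.** For given gains, the optimal loss is $\sqrt{\ln l}+o(1)$, and a local closed-form rule attains it (Theorems 1 and 2). The usual potential argument gives twice this value.
- **Joint selection of gains.** When newcomers choose their gains under prescribed norm bounds, the optimal loss over all local dimensions is $2\sqrt{\ln l}+o(1)$ (Theorem 3).
- **Leaving subsystems.** With given gains and departures, the optimal deterministic loss lies between constant multiples of $l^{1/6}$ and $l^{1/6}(\ln l)^{11/6}$ (Theorem 4).

The lower bounds concern pairwise certificates that are never revised. They do not apply to methods of the second and third groups.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the all-ones vector, and $e_j$ is a coordinate vector. For a symmetric matrix, $X\preceq0$ means negative semidefinite, and $*$ marks a symmetric block. Inequalities between vectors are entrywise, and $\mathrm{col}\{\cdot\}$ stacks its arguments.

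## II. Problem Formulation

### A. System Model and Pairwise Conditions

Subsystem $i$, with neighbor set $\Omega_i$, and its estimator are

$$
\begin{aligned}
x_i(k+1)&=A_{ii}(k)x_i(k)+\sum_{j\in\Omega_i}A_{ij}(k)x_j(k)+\xi_i(k),\\
y_i(k)&=C_i(k)x_i(k)+\zeta_i(k),\\
\hat x_i^p(k)&=A_{ii}(k-1)\hat x_i(k-1)+\sum_{j\in\Omega_i}A_{ij}(k-1)\hat x_j(k-1),\\
\hat x_i(k)&=\hat x_i^p(k)+K_i(k)\,[y_i(k)-C_i(k)\hat x_i^p(k)].
\end{aligned}
$$

The matrices are bounded, and the noises are white and mutually uncorrelated with bounded covariances. The neighbor relation is symmetric, although one of $A_{ij}$ and $A_{ji}$ may vanish. Put
$$K_{C_i}(k)=I-K_i(k)C_i(k),\qquad F_{ij}(k)=K_{C_i}(k)A_{ij}(k-1).$$
The error transition matrix is $F(k)=[F_{ij}(k)]$. Fix $\lambda\in(0,1)$ and $\eta>0$.

**Assumption 1.** Every subsystem satisfies $\sup_k\|F_{ii}(k)\|<\lambda$ and $\sup_k\|K_i(k)\|\le\eta$.

Following [1], define

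$$
N_i=\begin{bmatrix}-\lambda I&F_{ii}\\ *&-\lambda I\end{bmatrix},\qquad
N_{ij}=\begin{bmatrix}0&F_{ij}\\F_{ji}^{\mathrm T}&0\end{bmatrix}.
$$

A *certificate* is a family of constant weights $\epsilon_{ij}\ge0$ such that, for all links and all $k$,

$$
\begin{bmatrix}\epsilon_{ij}N_i(k)&N_{ij}(k)\\ *&\epsilon_{ji}N_j(k)\end{bmatrix}\preceq0,
\qquad
\Lambda_i:=\sum_{j\in\Omega_i}\epsilon_{ij}\le1. \tag{1}
$$

We call $\Lambda_i$ the *load* of subsystem $i$. Theorem 1 of [1] requires $\Lambda_i=1$. The two versions are feasible together, since increasing a weight preserves the matrix inequality.

Define the link strengths and the coupling index by

$$
w_{ij}=\sup_k\big\|(-N_i(k))^{-1/2}N_{ij}(k)(-N_j(k))^{-1/2}\big\|,\qquad \rho=\|W\|. \tag{2}
$$

Here $W=[w_{ij}]$ is symmetric and is zero outside the links. The next proposition combines the argument of [1] with the familiar scaling criterion for diagonal dominance, see [14]. Its proof is in the Appendix.

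**Proposition 1.** Under Assumption 1:

1) The matrix inequality in (1) holds for all $k$ if and only if $\epsilon_{ij}\epsilon_{ji}\ge w_{ij}^2$.
2) A certificate exists if and only if $\rho\le1$.
3) A certificate implies $\|F(k)\|\le\lambda$ for all $k$, and hence a bounded error covariance.

**Remark 1.** Every symmetric nonnegative $W$ with zero diagonal occurs. Take scalar time-invariant subsystems with $A_{ii}=0$, $K_i=0$ and $A_{ij}=\lambda w_{ij}$. Then $\|F\|=\lambda\rho$, so on these systems the pairwise test with the best weights is as good as the centralized test.

### B. Problem of Interest

The network starts empty and changes by events. In a *join*, a new subsystem appears with its links to the subsystems present. In a *departure*, a subsystem disappears with its links, and the weights on those links are released. Links change in no other way. Subsystems are numbered in order of arrival, and one that returns counts as new.

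**Definition 1 (Plug-and-play rule).** At the join of subsystem $t$, a *rule* assigns weights with $\epsilon_{tj}\epsilon_{jt}\ge w_{tj}^2$ to the new links. It does not know future events and never changes an assigned weight. It *succeeds* if all loads are at most one after every event.

**Definition 2 (Price).** The *price* is the infimum of the numbers $\pi$ for which some deterministic rule succeeds on every event sequence that keeps at most $l$ subsystems present and keeps $\rho\le1/\pi$. It is denoted by $\Pi_{\rm join}(l)$ when only joins occur, and by $\Pi_{\rm leave}(l)$ when departures are also allowed.

A rule may know $l$ and the entire past, although the rules constructed below use only data from the newcomer's neighbors. If weights could be revised, the price would be one by Proposition 1. Since $\rho$ scales linearly with the couplings, the price is the factor by which they must be weakened. Our aims are to determine it and to attain it with local rules.

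## III. Main Results

We first give a rule for joining subsystems and prove its optimality. Gain selection and departures are treated afterwards. Links of strength zero receive zero weights and are ignored in Algorithms 1 and 2.

### A. A Local Rule for Joining Subsystems

**Algorithm 1** (parameter $\kappa>0$). Each subsystem $j$ stores a number $u_j$, equal to $1$ when it joins. When subsystem $t$ joins:

1. It collects $u_j$ from its neighbors and computes
$$\sigma_t=\frac{\sum_{j<t}w_{tj}u_j}{1-\kappa\sum_{j<t}w_{tj}^2},\qquad \bar u_j=u_j+\kappa w_{tj}\sigma_t .$$
2. Each new link receives the weights
$$\epsilon_{tj}=\frac{w_{tj}\bar u_j}{2\sigma_t},\qquad \epsilon_{jt}=\frac{2w_{tj}\sigma_t}{\bar u_j}.$$
3. Each neighbor replaces $u_j$ by $u_j+2\kappa w_{tj}\sigma_t$.

**Theorem 1.** Suppose that at most $l$ subsystems join and none leaves. Algorithm 1 is well defined and succeeds whenever the final network satisfies

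$$
\rho^2\le\frac1\kappa\cdot\frac{e^{\kappa/2}-1}{e^{\kappa/2}+\sqrt l}. \tag{3}
$$

For $\kappa=\ln l+2\ln\ln l$, the right side is $1/(\ln l+2\ln\ln l+1+o(1))$.

**Proof.** By adding uncoupled subsystems, assume that exactly $l$ join. Put $\theta=\kappa\rho^2$, so that $\theta<1$ by (3). Let $w_t\in\mathbb R^l$ have entries $w_{tj}$ for $j<t$ and zeros elsewhere. Since $\|w_t\|\le\rho$, the denominator in Step 1 is positive.

Clearly $\epsilon_{tj}\epsilon_{jt}=w_{tj}^2$. Step 1 gives

$$
\sigma_t=w_t^{\mathrm T}\bar u, \tag{4}
$$

so a newcomer with neighbors spends exactly $1/2$ on arrival. Let $u_j^-$ and $u_j^+$ be the values before and after Step 3. Their midpoint is $\bar u_j$, and the convexity of $1/x$ yields

$$
\epsilon_{jt}=\frac{u_j^+-u_j^-}{\kappa\bar u_j}\le\frac1\kappa\ln\frac{u_j^+}{u_j^-}.
$$

Hence $\Lambda_j\le\frac12+\frac1\kappa\ln u_j$ at all times. As $u_j$ is nondecreasing, it suffices to show that its final value is at most $e^{\kappa/2}$.

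Let $v_t=\sum_{\tau\le t}\sigma_\tau w_\tau$, and set $u_j=1$ for subsystems yet to join. After join $t$ we have $u=\mathbf 1+2\kappa v_t$, and during it $\bar u=\mathbf 1+\kappa(v_t+v_{t-1})$. Multiplying (4) by $\sigma_t$ gives

$$
\sigma_t^2=\mathbf 1^{\mathrm T}(v_t-v_{t-1})+\kappa\big(\|v_t\|^2-\|v_{t-1}\|^2\big).
$$

Sum over $t$ and write $v=v_l$ and $\sigma=\mathrm{col}\{\sigma_1,\dots,\sigma_l\}$. Then

$$
\|\sigma\|^2=\mathbf 1^{\mathrm T}v+\kappa\|v\|^2. \tag{5}
$$

Since $0\le v\le W\sigma$, we have $\|v\|\le\rho\|\sigma\|$. Thus (5) implies $(1-\theta)\|v\|^2\le\rho^2\mathbf 1^{\mathrm T}v$. With $a=\rho^2/(2-2\theta)$, this reads $\|v-a\mathbf 1\|\le a\sqrt l$. Consequently,

$$
u_j\le1+2\kappa a(1+\sqrt l)=\frac{1+\theta\sqrt l}{1-\theta}\le e^{\kappa/2},
$$

where the last inequality is (3). The final assertion follows by substituting $e^{\kappa/2}=\sqrt l\,\ln l$. ∎

**Remark 2.** Evaluating the weights at the midpoint $\bar u$ serves two purposes. It bounds each payment by a logarithmic increment, and it produces the exact identity (5), which is responsible for the sharp constant.

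### B. Optimality of the Rule

We construct a random sequence of joins that does not depend on the rule. For large $l$, put

$$
q=\lceil\ln l\rceil,\qquad S=\lfloor q(\ln l-16\ln q)\rfloor\le q^2,\qquad c=\frac{1+3/q}{2\sqrt S}.
$$

Let $m_S=q^{10}$ and $m_s=\lceil e^{1/q}m_{s+1}\rceil$ for $s=S-1,\dots,1$. Put $h=q^2m_1$ and $\delta_s=c\sqrt{m_s/h}$.

First, $m_1$ uncoupled subsystems join. Then $q$ *stages* follow. Each stage starts with a target set $G_1$ of size $m_1$, which in the first stage consists of the initial subsystems. A stage proceeds as follows.

- For $s=1,\dots,S$, a *batch* $H_s$ of $h$ subsystems joins, each linked only to $G_s$. After the batch, if $s<S$, the set $G_{s+1}$ is drawn uniformly among the $m_{s+1}$-element subsets of $G_s$.
- If another stage follows, the $Sh$ newcomers are cut, in order of arrival, into $m_1$ blocks of length $Sq^2$. One member is drawn uniformly and independently from each block. These members form the next target set $G_1$.

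We have $m_1\le q^{10}e^{S/q}(1+q^{-10})^S\le2lq^{-6}$. The total number of subsystems is therefore at most $m_1(1+q^5)\le l$.

**Lemma 1.** Suppose that, whatever the rule does, every $t\in H_s$ in every stage satisfies $\sum_{j\in G_s}w_{tj}\ge\delta_s$. Then every rule, randomized or not, succeeds with probability at most $1/q$.

**Proof.** Each draw takes a sample from a population. Define its error as the absolute difference between their mean loads at that moment, and as zero if the rule has already failed. Before failure, all loads lie in $[0,1]$. Conditionally on the past, the sample mean is then unbiased and has variance at most $q^{-10}$. There are at most $q^3$ draws, so the total error $E$ has expectation at most $q^{-2}$. By Markov's inequality, $E>1/q$ has probability at most $1/q$.

It remains to show that success and $E\le1/q$ are incompatible. Suppose both hold. In stage $p$, let

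$$
a_{ps}=\frac1h\sum_{t\in H_s}\sum_{j\in G_s}\epsilon_{tj},\qquad
b_{ps}=\frac1{m_s}\sum_{t\in H_s}\sum_{j\in G_s}\epsilon_{jt}.
$$

The Cauchy–Schwarz inequality gives $a_{ps}b_{ps}\ge(h\delta_s)^2/(hm_s)=c^2$. Put $a_p=S^{-1}\sum_sa_{ps}$ and $b_p=\sum_sb_{ps}$. Then

$$
a_p+b_p\ge\sum_{s}2\sqrt{a_{ps}b_{ps}/S}\ge2c\sqrt S=1+3/q. \tag{6}
$$

The number $a_p$ is the mean load of the newcomers of stage $p$ at the end of that stage. Set $a_0=0$. Up to the error of one draw, the set $G_1$ starts stage $p$ with mean load $a_{p-1}$. Batch $H_s$ raises the mean load of $G_s$ by $b_{ps}$, and passing to $G_{s+1}$ changes the mean by the error of that draw. Thus $G_S$ ends the stage with mean load at least $a_{p-1}+b_p-E$. Success implies

$$
a_{p-1}+b_p\le1+1/q. \tag{7}
$$

By (6) and (7), $a_p-a_{p-1}\ge2/q$ for every $p$. Hence $a_q\ge2$, which contradicts success. ∎

Let $L$ be the strictly lower triangular part of the final $W$, and let $L_p$ consist of its rows from stage $p$. A *run* is a set of consecutive members of one batch.

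**Lemma 2.** Suppose that every batch is partitioned into runs of length at least $q^2$, and that the rows of $L$ are equal within each run. Then $\rho\le(1+2/q)\max_p\|L_p\|$.

**Proof.** Different stages use disjoint rows and disjoint columns of $L$, so $\|L\|=\max_p\|L_p\|$. Let $R$ be the orthogonal projection onto the span of the indicators of the runs. Let $Q$ be the coordinate projection onto the union of all target sets. Then $L=RLQ$.

A run of length $n$ meets at most $n/(Sq^2)+2\le3n/q^2$ blocks, so it contains at most $3n/q^2$ targets. Since the runs are disjoint, $\|QR\|\le\sqrt3/q$. For every unit vector $z$,

$$
|z^{\mathrm T}Wz|\le2\|L\|\,\|Rz\|\,\|Qz\|\le\|L\|\,z^{\mathrm T}(R+Q)z\le\|L\|(1+\|QR\|).
$$

The last step holds because $R+Q$ has the same norm as $\left[\begin{smallmatrix}R&RQ\\QR&Q\end{smallmatrix}\right]$. ∎

**Theorem 2.** For large $l$, there is a random sequence of at most $l$ joins of scalar time-invariant subsystems, always satisfying
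$$\rho^{-2}\ge\ln l-16\ln\ln l-O(1),$$
on which every rule, randomized or not, succeeds with probability at most $1/\ln l$.

**Proof.** In the construction above, take $w_{tj}=c/\sqrt{hm_s}$ for $t\in H_s$ and $j\in G_s$, realized as in Remark 1. These strengths sum to $\delta_s$ over $j\in G_s$, so Lemma 1 applies.

Let $f_s$ and $g_s$ be the indicators of $H_s$ and $G_s$, normalized to unit length. Then $L_p=c\sum_sf_sg_s^{\mathrm T}$, and the $f_s$ are orthonormal. For $s\le s'$,
$$g_s^{\mathrm T}g_{s'}=\sqrt{m_{s'}/m_s}\le e^{-(s'-s)/(2q)}.$$
Bounding the norm of this Gram matrix by its largest row sum gives

$$
\|L_p\|^2\le c^2\sum_{n\in\mathbb Z}e^{-|n|/(2q)}\le c^2(4q+1). \tag{8}
$$

The constant $4$ is that of Hardy's inequality. Lemma 2, with the batches as runs, yields $\rho^{-2}\ge(S/q)(1-O(1/q))$, which is the stated bound. ∎

Theorems 1 and 2 together give the first price.

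**Corollary 1.** $\Pi_{\rm join}(l)^2=\ln l+O(\ln\ln l)$. In particular, $\Pi_{\rm join}(l)=\sqrt{\ln l}+o(1)$.

**Remark 3.** Matrix-valued weights do not avoid Theorem 2. Suppose that $\epsilon_{ij}N_i$ in (1) is replaced by any symmetric $X_{ij}$, with the budget $N_i\preceq\sum_jX_{ij}$. On the systems of Remark 1, the numbers $\epsilon_{ij}=-z^{\mathrm T}X_{ij}z/\lambda$ with $z=\mathbf 1/\sqrt2$ then form a scalar certificate.

### C. Joint Selection of Gains and Weights

We now let each newcomer choose its gain. In the spirit of [1, Corollary 1], it knows the gains of its neighbors only through norm bounds. Each subsystem comes with prescribed numbers $\mu_i>0$ and $\beta_i$. Its admissible set $\mathcal K_i$, assumed nonempty, consists of the gain sequences satisfying

$$
\|F_{ii}(k)\|\le\lambda-\mu_i,\qquad\|K_{C_i}(k)\|\le\beta_i,\qquad\|K_i(k)\|\le\eta\qquad\text{for all }k.
$$

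In this subsection, the strength of a link with $j<t$ is

$$
w_{tj}(K_t)=\frac{\sup_k\max\{\|F_{tj}(k)\|,\ \beta_j\|A_{jt}(k-1)\|\}}{\sqrt{\mu_t\mu_j}}. \tag{9}
$$

Since $N_i\preceq-\mu_iI$ and $\|N_{tj}\|=\max\{\|F_{tj}\|,\|F_{jt}\|\}$, this is an upper bound on (2). A successful rule therefore still certifies stability.

A rule now fixes $K_t\in\mathcal K_t$ together with the new weights. Define $\Pi_{\rm gain}(l)$ as in Definition 2, for joins only. The promise is now that *some* admissible gains, chosen in hindsight, give $\rho\le1/\pi$ for the strengths (9).

**Theorem 3.** With no restriction on the subsystem dimensions, $\Pi_{\rm gain}(l)=2\sqrt{\ln l}+o(1)$. The upper bound is attained when each newcomer $t$ solves the local convex program

$$
\begin{aligned}
\min_{K_t\in\mathcal K_t,\ \epsilon\ge0}\ &\sum_{j}e^{\gamma(b_j+\epsilon_{jt})}\\
\text{s.t.}\ \ &\sum_j\epsilon_{tj}\le\tfrac12,\qquad w_{tj}(K_t)\le\sqrt{\epsilon_{tj}\epsilon_{jt}} .
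\end{aligned} \tag{10}
$$

Here $j$ ranges over its neighbors, $b_j=\sum_{j<\tau<t}\epsilon_{j\tau}$, and $\gamma=2\ln(l\ln l)$.

**Proof.** *Upper bound.* The program is feasible and convex. A minimizer exists because $\mathcal K_t$ is compact in the product topology, (9) is lower semicontinuous, and the weights are bounded on sublevel sets.

Let $l\ge3$, and define $r>0$ by $2\gamma r^2=1-1/\ln l$. Suppose that gains $K_t^*$ give a strength matrix $W^*$ with $\|W^*\|\le r$. The Perron vectors of its components provide $\phi>0$ with $W^*\phi\le r\phi$. The gain $K_t^*$ and the weights

$$
\epsilon_{tj}^*=\frac{w_{tj}^*\phi_j}{2r\phi_t},\qquad\epsilon_{jt}^*=\frac{2rw_{tj}^*\phi_t}{\phi_j}\qquad(j<t)
$$

are feasible in (10), and $\sum_{t>j}\epsilon_{jt}^*\le2r^2$.

We use the potential argument of [11]. Let $b_j(t)$ be the value of $b_j$ after join $t$, taken as zero for $j\ge t$. Put $\Phi_t=\sum_{j=1}^le^{\gamma b_j(t)}$. Convexity, followed by first-order optimality in (10), gives

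$$
\Phi_t-\Phi_{t-1}\le\gamma\sum_{j<t}e^{\gamma b_j(t)}\epsilon_{jt}\le\gamma\sum_{j<t}e^{\gamma b_j(t)}\epsilon_{jt}^*.
$$

Since $b_j(t)\le b_j(l)$, summation yields $\Phi_l-l\le2\gamma r^2\Phi_l$. Hence $\Phi_l\le l\ln l=e^{\gamma/2}$, so $b_j\le1/2$ and $\Lambda_j\le1$. Therefore $\Pi_{\rm gain}(l)^2\le r^{-2}=4\ln l+O(\ln\ln l)$.

*Lower bound.* Use the construction of Section III-B with $\mu_i=\lambda$, $\beta_i=\eta=2$ and all $A_{ii}=0$. Other values of $\eta$ are covered by rescaling the outputs. A subsystem $t\in H_s$ has state space $\mathbb R\times\mathbb R^{G_s}$ and $C_t=[0\ \ I]$. For $j\in G_s$, set $A_{jt}=0$. Let the first column of $A_{tj}$ be

$$
\lambda\delta_s\,\mathrm{col}\{1/m_s,\ e_j-\mathbf 1/m_s\},
$$

and let its other columns be zero. These first columns sum to $\lambda\delta_s\,\mathrm{col}\{1,0\}$, a vector fixed by every $K_{C_t}$. Thus $\sum_jw_{tj}(K_t)\ge\delta_s$ for every gain, and Lemma 1 applies.

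For $i\in G_s$, the gain $K_t=\mathrm{col}\{-e_i^{\mathrm T},I\}$ is admissible. It gives $w_{ti}=\delta_s$ and $w_{tj}=0$ for the other $j\in G_s$. Set $G_{S+1}=\emptyset$ and
$$n_s=|G_s\setminus G_{s+1}|\ge(1-e^{-1/q})m_s\ge m_s/(q+1).$$
In hindsight, split $H_s$ into $n_s$ runs whose lengths differ by at most one. Each has length at least $q^2$. Use these gains to attach each run to its own member of $G_s\setminus G_{s+1}$. Every stage then consists of disjoint stars, so

$$
\|L_p\|^2\le\max_s\delta_s^2(h/n_s+1)\le c^2(q+2).
$$

This replaces (8), and Lemma 2 gives $\rho^{-2}\ge4\ln l-O(\ln\ln l)$. By Lemma 1, no rule succeeds on all these sequences. ∎

### D. Subsystems That Leave

We return to given gains and the strengths (2). A departure never invalidates a certificate. It can, however, leave a subsystem paying heavily for links that contribute little to $\rho$. The next rule limits this effect. Put

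$$
g=1+\log_2l,\qquad n=\lceil(2g^2l)^{1/3}\rceil,\qquad B=2n+2,\qquad D=1+g\ln(1+l).
$$

Let $r=(4DgB)^{-1/2}$ and $\omega_{ij}=w_{ij}/r$.

**Algorithm 2.** Each link with $j<t$ carries a charge $\chi_{jt}$. The *debt* $d_j$ is the sum of $\chi_{jt}$ over the present neighbors $t>j$. For $a=0,1,\dots$, let $V_a$ be the queue of present subsystems with $d_j\ge aB$. It is ordered by the event at which each member last entered it, earliest first, with ties broken by index. When $t$ joins:

1. Using the queues as they stand before the join, it computes, for each neighbor $j$ and each $a$ with $j\in V_a$,
$$Y_{tj}^a=\sum_{i\in V_a\text{ at or ahead of }j}\omega_{ti}.$$
2. It sets
$$\chi_{jt}=\min\Big\{1,\ \min_{a:\,j\in V_a}\omega_{tj}\big(l^{-1/2}+Y_{tj}^a\big)\Big\}.$$
3. Each new link receives the weights
$$\epsilon_{jt}=\frac{\chi_{jt}}{2gB},\qquad\epsilon_{tj}=\frac{\omega_{tj}^2}{2D\chi_{jt}}.$$

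Only neighbors of $t$ contribute to $Y_{tj}^a$. The rule therefore needs just their debts and their entry times on a common clock.

**Theorem 4.** Algorithm 2 succeeds on every sequence of joins and departures that keeps at most $l$ subsystems present and keeps $\rho\le r$. Moreover, for $l\ge8$,

$$
\sqrt{\lfloor l^{1/3}\rfloor/2}\ \le\ \Pi_{\rm leave}(l)\ \le\ 2\sqrt{DgB}=O\big(l^{1/6}(\ln l)^{11/6}\big).
$$

**Proof.** *Upper bound.* Step 3 gives $\epsilon_{tj}\epsilon_{jt}=w_{tj}^2$. For any sets $I,J$ of simultaneously present subsystems, $\rho\le r$ implies

$$
\sum_{t\in I}\sum_{i\in J}\omega_{ti}\le\sqrt{|I|\,|J|}. \tag{11}
$$

Let $M_a$ be the largest size that $V_a$ ever has. We show that $M_{a+1}\le M_a/2$.

Fix a moment between events and a subsystem $j\in V_{a+1}$. Just after it last entered $V_a$, its debt was at most $aB+1$. Let $T_j$ be the set of its present neighbors that joined after that event. Then

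$$
\sum_{t\in T_j}\chi_{jt}\ge B-1=2n+1. \tag{12}
$$

In particular, $n<|T_j|\le l$. We claim that any $n$ members $t_1<\dots<t_n$ of $T_j$ satisfy

$$
\sum_{b=1}^nY_{t_bj}^a\le g\sqrt{nM_a}. \tag{13}
$$

Let $U_b$ be the set of members of $V_a$ at or ahead of $j$ when $t_b$ joins. During this period $j$ stays in $V_a$, and every entrant is placed behind it. Hence $U_1\supseteq\dots\supseteq U_n$ and $|U_1|\le M_a$.

We use the standard dyadic decomposition of a triangular array, cf. [15]. For $i\in U_1$, the set $\{b:i\in U_b\}$ is an initial interval of $\{1,\dots,n\}$. Split it into dyadic intervals of distinct lengths, following the binary expansion of its size. For a dyadic interval $I$, let $J_I$ be the set of those $i$ whose splitting contains $I$. Then $J_I\subseteq U_{\max I}$.

The subsystems $t_b$, $b\in I$, are still present at the fixed moment. They were therefore present together with $J_I$ just after $t_{\max I}$ joined. By (11), this rectangle contributes at most $\sqrt{|I|\,|J_I|}$ to the sum in (13). For a fixed length, the intervals $I$ are disjoint and so are the sets $J_I$. By the Cauchy–Schwarz inequality, that length contributes at most $\sqrt{nM_a}$. There are at most $g$ lengths, which proves (13).

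Apply (13) to the $n$ members of $T_j$ with the largest $Y_{tj}^a$. Their charges total at most $n$, and every other member has $Y_{tj}^a\le g\sqrt{M_a/n}$. Also, $\sum_{t\text{ present}}\omega_{tj}\le\sqrt l$ by (11). Thus (12) gives

$$
2n+1\le n+1+g\sqrt{M_a/n}\sum_{t\text{ present}}\omega_{tj}.
$$

Sum over $j\in V_{a+1}$ and use (11) again:

$$
n|V_{a+1}|\le g\sqrt{M_a/n}\,\sqrt{l\,|V_{a+1}|}.
$$

Therefore $|V_{a+1}|\le g^2lM_a/n^3\le M_a/2$, as asserted.

Since $M_0\le l$, the queues with $a>\log_2l$ are always empty. So at most $g$ queues are nonempty, and every debt is below $gB$. Each subsystem thus spends at most $1/2$ on its links to later subsystems.

For the links that $t$ brings on arrival, the sums $Y_{tj}^a$ are partial sums along $V_a$ and are at most $\sqrt l$. Comparison with the integral of $1/x$ gives

$$
\sum_j\frac{\omega_{tj}^2}{\chi_{jt}}\le\sum_j\omega_{tj}^2+\sum_a\sum_{j\in V_a}\frac{\omega_{tj}}{l^{-1/2}+Y_{tj}^a}\le1+g\ln(1+l)=D.
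$$

These links also cost at most $1/2$, so the rule succeeds.

*Lower bound.* Let $m=\lfloor l^{1/3}\rfloor$, and give all links the strength $w$ with $w^2=2/(m(2m-1))$. Suppose that a deterministic rule never fails during the following construction.

Call a connected component an *$a$-star* if it is a star with $a$ leaves whose center has load at least $amw^2$. An isolated subsystem is a $0$-star. To build an $a$-star, build $m$ separate $(a-1)$-stars, one after another. Then add a newcomer $t$ linked to their centers. Since $\Lambda_t\le1$, some center $j$ has $\epsilon_{tj}\le1/m$, and hence $\epsilon_{jt}\ge mw^2$. Remove the other $m-1$ stars. What remains is an $a$-star.

If $\nu_a$ bounds the number of subsystems that this construction uses at once, we may take $\nu_0=1$ and $\nu_a=\nu_{a-1}+ma$. Thus $\nu_m=1+m^2(m+1)/2\le m^3\le l$.

While an $m$-star is being built, every component is a subgraph of the tree whose root has $m$ children with $m-1$ children each. Hence $\rho\le w\sqrt{2m-1}=\sqrt{2/m}$ throughout. But the center of an $m$-star has load at least $m^2w^2>1$, a contradiction. ∎

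**Remark 4.** Theorem 4 determines the exponent. Its logarithmic factors have not been optimized and dominate at practical sizes. Its lower bound uses a number of events that is superpolynomial in $l$.

## IV. Illustrative Example

Consider scalar subsystems as in Remark 1, with a common link strength $w$. A hub and $m(m-1)$ other subsystems join without links. Then $m$ newcomers join, each linked to the hub and to its own group of $m-1$ of the others. The result is a tree with $l=m^2+1$ and $\rho=w\sqrt{2m-1}$.

The choice suggested in [1] makes the weights proportional to the coupling norms, so it must be recomputed after each join. In the final network it puts $1/m$ on both ends of every hub link. It is feasible only if $w\le1/m$, and so loses a factor of about $l^{1/4}/\sqrt2$.

Take $m=1000$. The proportional weights require $\rho\le\sqrt{1999}/1000<0.045$. With $\kappa=18$, condition (3) shows that Algorithm 1 succeeds whenever $\rho\le0.222$. It accepts couplings almost five times stronger without revising any weight. The same guarantee holds for every network of this size and every order of arrival.

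## V. Conclusion

We determined the cost of never revising the weights in pairwise stability conditions for distributed estimators. For given gains and joins only, it is $\sqrt{\ln l}+o(1)$. It doubles in the gain selection model of Section III-C. With departures, it becomes $l^{1/6+o(1)}$ for deterministic rules. In each case the upper bound comes from a rule that involves only the newcomer and its neighbors.

Three questions remain open: the logarithmic factors in Theorem 4, the price of departures when the number of events is polynomial in $l$, and the price when weights near a newcomer may be revised.

## VI. Appendix

**Proof of Proposition 1.** Let $Z(k)$ be the matrix inside the norm in (2). Congruence by $\mathrm{diag}\{(-N_i)^{-1/2},(-N_j)^{-1/2}\}$ turns the matrix inequality in (1) into

$$
\begin{bmatrix}-\epsilon_{ij}I&Z(k)\\ *&-\epsilon_{ji}I\end{bmatrix}\preceq0 .
$$

This is equivalent to $\|Z(k)\|^2\le\epsilon_{ij}\epsilon_{ji}$, which proves 1).

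Given a certificate, $2w_{ij}|z_iz_j|\le\epsilon_{ij}z_i^2+\epsilon_{ji}z_j^2$ for every vector $z$. Summing over links gives $|z^{\mathrm T}Wz|\le\|z\|^2$, so $\rho\le1$. Conversely, if $\rho\le1$, the Perron vectors of the components give $\phi>0$ with $W\phi\le\phi$. Then $\epsilon_{ij}=w_{ij}\phi_j/\phi_i$ is a certificate. This proves 2).

Finally, embed the matrices in (1) and the matrices $(1-\Lambda_i)N_i\preceq0$ in the global space and add them. After a permutation of coordinates, the sum is

$$
\begin{bmatrix}-\lambda I&F(k)\\ *&-\lambda I\end{bmatrix}\preceq0,
$$

so $\|F(k)\|\le\lambda$. The gains and noise covariances are bounded, so the error covariance satisfies $\|P(k)\|\le\lambda^2\|P(k-1)\|+c_0$ for a constant $c_0$. This proves 3). ∎

## References

[1] Y. Zhang, B. Chen, L. Yu, and D. W. C. Ho, "Distributed estimation for interconnected systems with arbitrary coupling structures," arXiv:2206.00221, 2022.

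[2] S. Riverso, M. Farina, R. Scattolini, and G. Ferrari-Trecate, "Plug-and-play distributed state estimation for linear systems," in *52nd IEEE Conference on Decision and Control*, pp. 4889–4894, 2013.

[3] M. Farina and R. Carli, "Partition-based distributed Kalman filter with plug and play features," arXiv:1507.06820, 2015.

[4] Z. Hu, B. Chen, J. Wang, D. W. C. Ho, W.-A. Zhang, and L. Yu, "Stability analysis of distributed estimators for large-scale interconnected systems: Time-varying and time-invariant cases," arXiv:2411.06380, 2024.

[5] M. Zaker, A. Mironchenko, A. Nejati, and A. Lavaei, "Data-driven global stabilization of unknown infinite networks," arXiv:2604.11024, 2026.

[6] D. Saccani, L. Massai, and G. Ferrari-Trecate, "Distributed performance boosting through neural control for plug-and-play networks," arXiv:2610.23292, 2026.

[7] E. Agarwal, S. Sivaranjani, V. Gupta, and P. J. Antsaklis, "Distributed synthesis of local controllers for networked systems with arbitrary interconnection topologies," *IEEE Transactions on Automatic Control*, vol. 66, no. 2, pp. 683–698, 2021.

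[8] S. Welikala, H. Lin, and P. J. Antsaklis, "A decentralized analysis and control synthesis approach for networked systems with arbitrary interconnections," arXiv:2204.09756, 2022.

[9] X. Peng and F. Liu, "Information-induced conservatism frontier of distributed stability certificates," arXiv:2610.29757, 2026.

[10] Y. Azar, J. Naor, and R. Rom, "The competitiveness of on-line assignments," *Journal of Algorithms*, vol. 18, no. 2, pp. 221–237, 1995.

[11] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *Journal of the ACM*, vol. 44, no. 3, pp. 486–504, 1997.

[12] Y. Azar, A. Z. Broder, and A. R. Karlin, "On-line load balancing," *Theoretical Computer Science*, vol. 130, no. 1, pp. 73–84, 1994.

[13] Y. Azar, B. Kalyanasundaram, S. Plotkin, K. R. Pruhs, and O. Waarts, "On-line load balancing of temporary tasks," *Journal of Algorithms*, vol. 22, no. 1, pp. 93–110, 1997.

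[14] E. G. Boman, D. Chen, O. Parekh, and S. Toledo, "On factor width and symmetric H-matrices," *Linear Algebra and its Applications*, vol. 405, pp. 239–248, 2005.

[15] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Mathematica*, vol. 34, pp. 43–68, 1970.
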